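\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[textwidth=6.5in,textheight=9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{condition}{Condition}
\newtheorem*{condone}{Condition $1'$}
\newtheorem*{condtwo}{Condition $2'$}
\newtheorem*{condthree}{Condition $3'$}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{An Elementary Approach to the Asymptotics of Instrumented Difference-in-Differences Policy Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The instrumented difference-in-differences (DiD) design makes it possible to learn a treatment policy despite unmeasured confounding. The main large sample result of Zhao and Cui (2023) states that the learned linear policy converges at rate $n^{-1/3}$, has regret $o_p(n^{-1/2})$, and has an asymptotically normal estimated value. Existing proofs of such results rest on entropy bounds, chaining and a rate theorem for M-estimators. In this article, we give a short, self-contained proof that uses none of these theorems. Specifically, we obtain the required maximal inequality from Hadamard's determinant inequality by induction on the number of points, and we obtain the rate from a single integral. This proves all three conclusions for parametric nuisance models, and the last two for cross-fitting. For cross-fitting, we show by a counterexample that the $n^{-1/3}$ rate is false under the stated $L_2$ condition on the nuisance errors. We give the sharp rate under that condition, and recover $n^{-1/3}$ when $L_2$ is replaced by $L_4$. Short proofs of the identification results are included.
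\end{abstract}

\section{Introduction}

Learning who should be treated is a central task in medicine, economics and other fields. A common strategy is to estimate the value of every policy in an interpretable class and select the best one \citep{zhang2012,kitagawa2018,athey2021}. The analyst then needs to know how close the selected policy is to the optimal one, and how to draw inference on its value.

Instrumental variables (IVs) extend this strategy to studies with unmeasured confounding \citep{cui2021}. The instrumented DiD design of \citet{ye2023} allows the instrument to affect the level of the outcome, provided that it has no direct effect on the trend. \citet{zhao2023}, henceforth ZC, develop policy learning for this design, and \citet{kundu2026} extend it to recurrent events. The main large sample result of ZC comes in two versions: their Theorem~5 for parametric nuisance models, and their Theorem~6 for cross-fitting. We refer throughout to the arXiv version of October 2023.

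The standard route to such a result goes back to \citet{kim1990}; see \citet{cheng2024} for linear treatment regimes, and \citet{luedtke2017} for $o_p(n^{-1/2})$ regret over Donsker classes. The shortest complete argument that we know has five stages. One shows that the relevant functions form a Vapnik--Chervonenkis (VC) class, bounds the covering numbers of VC classes \citep{dudley1978}, derives a maximal inequality by chaining, proves consistency, and applies a rate theorem proved by peeling \citep{vdv1996,kosorok2008}. ZC follow this route, and treat the parametric nuisance estimators with three further function classes and a second moment maximal inequality. Most of the difficulty lies in the maximal inequality. A union bound over halfspaces loses a logarithmic factor, and the hypotheses give no control of the covariate distribution away from the optimal boundary.

A different tool is familiar in computational geometry. After a linear map and a rescaling, any finite set of points in general position becomes well spread on the unit sphere \citep{barthe1998,forster2002}. \citet{kane2018} observe that every hyperplane through the origin is then far from a fixed fraction of the points. They and \citet{hopkins2020} use this fact to solve point location problems by repeatedly discarding points.

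In this article, we use the same observation to bound the empirical process. A fixed net of directions settles the treatment of a fixed fraction of the sample, and what remains is the same problem with fewer points. We prove the weak form of Forster's theorem that we need in a few lines. To our knowledge, this derivation of the maximal inequality is new; the inequality itself is classical.

We make three contributions. First, we replace the five stages by two short lemmas, both proved in full. They use only elementary inequalities, and the law of large numbers and the central limit theorem then complete the proof. No separate consistency argument is needed, and the nuisance estimators require no additional function classes. Second, we prove all of Theorem~5 of ZC and parts (ii) and (iii) of their Theorem~6, under their hypotheses and the regularity that their proofs use implicitly, which we spell out. Part (i) of their Theorem~6 cannot be proved, because it is false as stated; we give a counterexample and a sharp correction. Third, we derive their identification results, Theorems~1--4, from three identities, so that no result of ZC is assumed.

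Section~\ref{sec:sf} fixes notation. Sections~\ref{sec:idid} and \ref{sec:mr} treat identification and multiple robustness. Section~\ref{sec:asym} states the main results, and Section~\ref{sec:disc} discusses their scope. The Supplementary Material, which follows the references, contains every proof.

\section{Statistical framework}
\label{sec:sf}

We observe $n$ independent copies of $O=(X,A,Y,T,Z)\sim P$. Here $X\in\mathbb R^p$ is a covariate vector, $Y$ is a real outcome, and the treatment $A$, period $T$ and instrument $Z$ take values in $\{0,1\}$. The potential treatments and outcomes in period $t$ are $A_t(z)$ and $Y_t(a)$. Write $\tau(X)=E[Y_t(1)-Y_t(0)\mid X]$, which is free of $t$ under Assumption~\ref{a:stab} below. A policy $d$ maps covariates to $\{0,1\}$. Its value is $E[Y_t(0)]+E[\tau(X)d(X)]$, so the optimal policies in a class $\mathcal D$ are the maximizers of $E[\tau(X)d(X)]$.

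We write $Pf=\int f\,dP$, $P_n$ for the empirical measure, $\|\cdot\|_q$ for the $L_q$ norm and $|\cdot|$ for the Euclidean norm. The letter $C$ denotes finite constants that do not depend on $n$. Potential outcomes and the weights in our objective functions are taken to be integrable. All suprema are of Borel functions over Borel sets, and hence are measurable after completion.

\section{Instrumented difference-in-differences}
\label{sec:idid}

For a function $g(t,z)$, define the double difference
\[
\mathsf D g=g(1,1)-g(0,1)-g(1,0)+g(0,0).
\]
Let $\pi(t,z,x)=Pr(T=t,Z=z\mid X=x)$, and let $\mu_A(t,z,x)$ and $\mu_Y(t,z,x)$ be the means of $A$ and $Y$ given $(T,Z,X)=(t,z,x)$. Put $\delta_A=\mathsf D\mu_A$ and $\delta_Y=\mathsf D\mu_Y$. Omitted arguments are $(T,Z,X)$ or $X$. The following assumptions are those of ZC, who adapt them from \citet{ye2023}.

\begin{assumption}[Consistency]\label{a:cons}
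$A=A_T(Z)$ and $Y=Y_T(A)$.
\end{assumption}
\begin{assumption}[Positivity]\label{a:pos}
$c_1<\pi<1-c_1$ for a constant $c_1>0$.
\end{assumption}
\begin{assumption}[Random sampling]\label{a:samp}
Given $(X,Z)$, the period $T$ is independent of $\{A_t(z),Y_t(a)\}_{t,z,a}$.
\end{assumption}
\begin{assumption}[Stable effect]\label{a:stab}
$E[Y_t(1)-Y_t(0)\mid X]$ is the same for $t=0,1$.
\end{assumption}
\begin{assumption}[Trend relevance]\label{a:rel}
$E[A_1(z)-A_0(z)\mid Z=z,X]$ differs between $z=0$ and $z=1$.
\end{assumption}
\begin{assumption}[Independence and exclusion]\label{a:ind}
Given $X$, the instrument $Z$ is independent of $\{A_t(z),\,Y_t(1)-Y_t(0),\,Y_1(0)-Y_0(0)\}_{t,z}$.
\end{assumption}
\begin{assumption}[No unmeasured common effect modifier]\label{a:cov}
Given $X$, the variables $A_t(1)-A_t(0)$ and $Y_t(1)-Y_t(0)$ are uncorrelated, for $t=0,1$.
\end{assumption}

Our first result covers the Wald objective and both inverse probability weighted objectives.

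\begin{theorem}[Theorems 1--3 of ZC]\label{thm:id}
Under Assumptions~\ref{a:cons}--\ref{a:cov}, $\delta_Y/\delta_A=\tau$. Moreover, each of
\[
E\left[\frac{(2Z-1)(2T-1)(2A-1)Y\,I\{A=d(X)\}}{\pi\,\delta_A}\right],\qquad
E\left[\frac{(2T-1)Y\,I\{Z=d(X)\}}{\pi\,\delta_A}\right]
\]
equals $E[\tau(X)d(X)]$ plus a term free of $d$, and so identifies the optimal policies in any class $\mathcal D$.
\end{theorem}

\section{Multiply robust estimators}
\label{sec:mr}

Let $\bar\mu_A,\bar\mu_Y,\bar\pi$ be working nuisance functions with $\bar\pi>0$ and $\bar\delta_A=\mathsf D\bar\mu_A\ne0$. Put $\bar\delta_Y=\mathsf D\bar\mu_Y$ and $\bar\tau=\bar\delta_Y/\bar\delta_A$. The score of \citet{ye2023} is
\begin{equation}\label{eq:score}
\bar\Delta=\bar\tau+\frac{(2Z-1)(2T-1)}{\bar\pi\,\bar\delta_A}\{Y-\bar\mu_Y-\bar\tau(A-\bar\mu_A)\}.
\end{equation}
We write $\Delta$ for the score at the true nuisance functions. Consider three models:\\
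$\mathcal M_1$: $\bar\pi=\pi$ and $\bar\delta_A=\delta_A$;\\
$\mathcal M_2$: $\bar\pi=\pi$ and $\bar\tau=\tau$;\\
$\mathcal M_3$: $\bar\tau=\tau$, and $(\bar\mu_A,\bar\mu_Y)=(\mu_A,\mu_Y)$ whenever $(t,z)\ne(1,1)$.

\begin{theorem}[Theorem 4 of ZC]\label{thm:mr}
Let $R=\mu_Y-\bar\mu_Y-\bar\tau(\mu_A-\bar\mu_A)$. Under Assumptions~\ref{a:cons}--\ref{a:cov},
\begin{equation}\label{eq:bias}
E[\bar\Delta\mid X]-\tau=\frac{(\bar\tau-\tau)(\bar\delta_A-\delta_A)+\mathsf D\{(\pi/\bar\pi-1)R\}}{\bar\delta_A}.
\end{equation}
In $\mathcal M_1\cup\mathcal M_2\cup\mathcal M_3$ this bias vanishes, and the optimal policies are the maximizers of each of
\[
E[\bar\Delta\,d(X)],\qquad E[(2A-1)\bar\Delta\,I\{A=d(X)\}],\qquad E[(2Z-1)\bar\Delta\,I\{Z=d(X)\}].
\]
\end{theorem}

Equation~\eqref{eq:bias} is a pointwise form of the product remainder in \citet{ye2023}.

The nuisance functions are estimated in one of two ways. With parametric models $\mu_A(\cdot;\alpha)$, $\mu_Y(\cdot;\beta)$ and $\pi(\cdot;\theta)$, we put $\vartheta=(\alpha,\beta,\theta)$, denote the score by $\Delta_\vartheta$, and use the objective $P_n(\Delta_{\hat\vartheta}\,d)$. With cross-fitting \citep{chernozhukov2018}, we split the sample at random into a fixed number $K$ of folds, whose sizes differ by at most one, and use $K^{-1}\sum_kP_{n,k}(\hat\Delta_kd)$. Here $P_{n,k}$ averages over fold $k$, and $\hat\Delta_k$ uses nuisance estimates fitted outside that fold.

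\section{Asymptotic analysis of policy learning}
\label{sec:asym}

Let $d_\eta(x)=I\{\eta^\top x>0\}$ and $M(\eta)=P(\tau d_\eta)$, and let $\hat M(\eta)$ be either of the two estimated objectives at $d_\eta$. Let $\eta^*$ and $\hat\eta$ maximize $M$ and $\hat M$ over a compact set $\mathbb H\subset\mathbb R^p$, and write $d^*=d_{\eta^*}$. Conditions~\ref{c:pol}--\ref{c:np} are the numbered conditions of ZC. The primed conditions record the regularity that their proofs use in addition.

\begin{condition}\label{c:pol}
{\rm(i)} $Y$ is bounded and $|X|\le B$. {\rm(ii)} $\mu_A,\mu_Y,\pi$ are smooth and bounded. {\rm(iii)} $M$ is twice continuously differentiable near $\eta^*$. {\rm(iv)} $Pr(|X^\top\eta^*|\le s)\le c_2s$ for all $s>0$.
\end{condition}

\begin{condone}
The maximum is well separated: on $\mathbb H$, $M$ is bounded away from $M(\eta^*)$ outside every neighborhood of $\eta^*$. It is also nondegenerate: for some $\kappa>0$ and all $\eta\in\mathbb H$ near $\eta^*$,
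\begin{equation}\label{eq:growth}
M(\eta^*)-M(\eta)\ge\kappa|\eta-\eta^*|^2.
\end{equation}
\end{condone}

ZC use separation when they invoke the argmax theorem, and nondegeneracy when they take the second derivative at $\eta^*$ to be negative. Since $d_\eta$ is invariant to the scale of $\eta$, curvature must be understood along $\mathbb H$, as in \eqref{eq:growth}. Some such condition is unavoidable, since every $\eta$ is optimal when $Y\equiv0$.

\begin{condition}\label{c:par}
$\hat\vartheta-\vartheta^*=O_p(n^{-1/2})$.
\end{condition}

\begin{condtwo}
The working models at $\vartheta^*$ lie in $\mathcal M_1\cup\mathcal M_2\cup\mathcal M_3$. On a ball around $\vartheta^*$, $\Delta_\vartheta(o)$ has a gradient $\dot\Delta_\vartheta(o)$ that is continuous in $\vartheta$, and both are uniformly bounded. Finally, $\hat\vartheta-\vartheta^*=P_n\phi+o_p(n^{-1/2})$, where $P\phi=0$ and $P|\phi|^2<\infty$.
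\end{condtwo}

This makes precise the standard regularity under which ZC appeal to multiple robustness, expand the score, and bound it and its derivatives. Their limiting variance is defined through $\phi$. The smoothness requirement holds if the three models are continuously differentiable in $(x,\vartheta)$ and the denominators at $\vartheta^*$ do not vanish on the support of $X$.

\begin{theorem}[Theorem 5 of ZC]\label{thm:par}
Under Assumptions~\ref{a:cons}--\ref{a:cov} and Conditions~\ref{c:pol}, $1'$, \ref{c:par} and $2'$, the parametric estimator satisfies
\begin{itemize}
\item[\rm(i)] $|\hat\eta-\eta^*|=O_p(n^{-1/3})$;
\item[\rm(ii)] $M(\eta^*)-M(\hat\eta)=O_p(n^{-2/3})=o_p(n^{-1/2})$;
\item[\rm(iii)] $\sqrt n\{\hat M(\hat\eta)-M(\eta^*)\}\to\mathcal N(0,\sigma_1^2)$ in distribution, where $\sigma_1^2=\mathrm{Var}(\Delta_{\vartheta^*}d^*+H^\top\phi)$ and $H=P(\dot\Delta_{\vartheta^*}d^*)$.
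\end{itemize}
\end{theorem}

For cross-fitting, let $e_k(x)=\sum_{t,z}(|\hat\mu_A-\mu_A|+|\hat\mu_Y-\mu_Y|+|\hat\pi-\pi|)(t,z,x)$ be the total error of the estimates used in fold $k$, and let $\varepsilon_{n,q}=\max_k\|e_k\|_{L_q(P)}$.

\begin{condition}\label{c:np}
$\varepsilon_{n,2}=o_p(n^{-1/4})$.
\end{condition}

\begin{condthree}
$1/\delta_A$ is bounded. With probability tending to one, $\hat\mu_A$, $1/\hat\pi$ and $1/\hat\delta_A$ are bounded in absolute value by a fixed constant in every fold.
\end{condthree}

ZC use bounds of this kind when they take $\Delta$ to be bounded, and when they control products of errors in $1/\hat\pi$ and $1/\hat\delta_A$ through Condition~\ref{c:np}.

\begin{theorem}[Theorem 6 of ZC, with part (i) corrected]\label{thm:np}
Under Assumptions~\ref{a:cons}--\ref{a:cov} and Conditions~\ref{c:pol}, $1'$, \ref{c:np} and $3'$, the cross-fitted estimator satisfies
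\begin{itemize}
\item[\rm(i)] $|\hat\eta-\eta^*|=O_p(n^{-1/3}+\varepsilon_{n,2})=o_p(n^{-1/4})$, and $|\hat\eta-\eta^*|=O_p(n^{-1/3})$ if also $\varepsilon_{n,4}=O_p(n^{-1/4})$;
\item[\rm(ii)] $M(\eta^*)-M(\hat\eta)=o_p(n^{-1/2})$;
\item[\rm(iii)] $\sqrt n\{\hat M(\hat\eta)-M(\eta^*)\}\to\mathcal N(0,\sigma_2^2)$ in distribution, where $\sigma_2^2=\mathrm{Var}(\Delta d^*)$.
\end{itemize}
\end{theorem}

ZC claim the rate $n^{-1/3}$ with no rate condition beyond Condition~\ref{c:np}. Their proof shows that a nuisance term is $o_p(1)$ and then absorbs it into a bound $Cs^{1/2}$, which is needed at radius $s\asymp n^{-1/3}$. The next result shows that this step cannot be repaired.

\begin{theorem}\label{thm:ce}
Let $h_n>0$ satisfy $n^{1/3}h_n\to\infty$ and $n^{1/4}h_n\to0$. There are a fixed distribution, a fixed set $\mathbb H$ and smooth nuisance estimates satisfying Assumptions~\ref{a:cons}--\ref{a:cov} and Conditions~\ref{c:pol}, $1'$, \ref{c:np} and $3'$, for which $\varepsilon_{n,2}=O(h_n)$, $\varepsilon_{n,4}=O(h_n^{3/4})$, and $|\hat\eta-\eta^*|/h_n\to1$ in probability.
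\end{theorem}

Thus the rate $o_p(n^{-1/4})$ in Theorem~\ref{thm:np}(i) cannot be improved, and the $L_4$ rate required there cannot be relaxed. The obstruction is nuisance error concentrated near the decision boundary.

\begin{remark}
The $o_p(n^{-1/2})$ regret bound and part (iii) of Theorems~\ref{thm:par} and \ref{thm:np} remain true without \eqref{eq:growth}; see Remark~\ref{rem:flat}. Parts (ii) and (iii) of Condition~\ref{c:pol} are not used once the primed conditions are in place.
\end{remark}

\section{Discussion}
\label{sec:disc}

The simplification comes from using the geometry of linear policies directly. When unrolled, the induction in Lemma~\ref{lem:max} is a multiscale argument, as chaining is. However, it needs only one net of the Euclidean sphere at one fixed radius, and no estimate of the size of that net. In exchange, it does not cover general VC classes, and it does not aim at the best dependence on $p$. Neither matters for the theorems above, which concern linear policies in fixed dimension. We have not considered the limiting distribution of $\hat\eta$ or the panel data results of ZC.

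\newpage
\appendix
\begin{center}
{\large\bf SUPPLEMENTARY MATERIAL}
\end{center}

\section{Proof of Theorem~\ref{thm:id}}

The Wald identity is due to \citet{ye2023}. Put $\xi_t=Y_t(1)-Y_t(0)$. Assumptions~\ref{a:cons}, \ref{a:samp} and \ref{a:ind} give
\[
\mu_A(t,z,X)=E[A_t(z)\mid X],\qquad
\mu_Y(t,z,X)=E[Y_t(0)\mid Z=z,X]+E[A_t(z)\xi_t\mid X].
\]
The first term of $\mu_Y$ has zero double difference by Assumption~\ref{a:ind}. Hence, by Assumptions~\ref{a:stab} and \ref{a:cov},
\[
\delta_Y=\sum_{t}(2t-1)E[\{A_t(1)-A_t(0)\}\xi_t\mid X]=\tau\delta_A,
\]
and $\delta_A\ne0$ by Assumption~\ref{a:rel}.

For $D,d\in\{0,1\}$ we have $I\{D=d\}=(2D-1)d+1-D$. ZC use this identity for their Theorem~4, and it also yields their Theorems~2 and 3. Indeed, for any integrable $W$ and binary $D$,
\begin{equation}\label{eq:class}
E[W I\{D=d(X)\}]=E[(2D-1)W\,d(X)]+E[(1-D)W].
\end{equation}
Take $D=A$ in the first objective and $D=Z$ in the second. In both cases $(2D-1)W=(2Z-1)(2T-1)Y/(\pi\delta_A)$, whose mean given $X$ is $\mathsf D\mu_Y/\delta_A=\tau$. \qed

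\section{Proof of Theorem~\ref{thm:mr}}

Since $\bar\delta_Y=\bar\tau\bar\delta_A$, we have $\mathsf DR=(\tau-\bar\tau)\delta_A$. Conditioning \eqref{eq:score} on $(T,Z,X)$ and then on $X$ gives
\[
E[\bar\Delta\mid X]=\bar\tau+\frac{\mathsf D(\pi R/\bar\pi)}{\bar\delta_A}
=\bar\tau+\frac{(\tau-\bar\tau)\delta_A+\mathsf D\{(\pi/\bar\pi-1)R\}}{\bar\delta_A},
\]
which is \eqref{eq:bias}. Both terms of \eqref{eq:bias} vanish in $\mathcal M_1$ and in $\mathcal M_2$. In $\mathcal M_3$, $R$ vanishes in three cells and $\mathsf DR=0$, so $R=0$ and again both terms vanish. The last assertion follows from \eqref{eq:class}. \qed

\section{A maximal inequality for linear policies}

\begin{lemma}\label{lem:max}
There is a constant $C_p$, depending only on $p$, such that for all $n$, $P$ and $f\in L_2(P)$,
\[
E\sup_{\eta\in\mathbb R^p}|(P_n-P)(fd_\eta)|\le C_p\,n^{-1/2}\|f\|_2.
\]
\end{lemma}

\begin{proof}
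Put $\ell=p+1$ and $\gamma=1/(6\ell)$. In the first two parts, $x_1,\dots,x_m\in\mathbb R^\ell$ are in general position: any $\ell$ or fewer of them are linearly independent.

\medskip
{\bf PART 1.} For $m\ge\ell$, we find an invertible matrix $L$ such that, with $u_i=Lx_i/|Lx_i|$,
\begin{equation}\label{eq:spread}
\mathcal I(v)=\{i:(v^\top u_i)^2>\gamma\}\quad\text{has at least $\gamma m$ elements for every unit vector $v$.}
\end{equation}
This is the weak form of the results of \citet{forster2002} and \citet{kane2018} mentioned in the introduction. For invertible $L$, let
\[
F(L)=\frac1m\sum_{i}\log|Lx_i|^2-\frac1\ell\log(\det L)^2.
\]
For each set $J$ of $\ell$ indices, Hadamard's inequality gives $\prod_{i\in J}|Lx_i|\ge|\det L|\,|\det(x_i)_{i\in J}|$. Taking logarithms and averaging over $J$ shows that $F$ is bounded below. Choose $L$ with $F(L)\le\inf F+(\log4-1)/\ell$.

For a unit vector $v$, replacing $L$ by $L+vv^\top L$ doubles the determinant and multiplies $|Lx_i|^2$ by $1+3(v^\top u_i)^2$. Since $\log(1+y)\le y$,
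\[
\frac{1-\log4}{\ell}\le F(L+vv^\top L)-F(L)\le\frac3m\sum_i(v^\top u_i)^2-\frac{\log4}{\ell}.
\]
So the numbers $(v^\top u_i)^2\in[0,1]$ have mean at least $2\gamma$. Their mean is also at most $\gamma+\#\mathcal I(v)/m$, which proves \eqref{eq:spread}.

\medskip
{\bf PART 2.} Let $g_1,g_2,\dots$ be independent standard normal variables, and put
\[
\Gamma=\max_{\eta\in\mathbb R^\ell}\Big|\sum_{i\le m}g_iI\{\eta^\top x_i>0\}\Big|.
\]
Fix unit vectors $v_1,\dots,v_N$ such that every unit vector is within $\sqrt\gamma$ of one of them. Choose $q\ge1$ so large that $\lambda=N^{1/q}\sqrt{1-\gamma}<1$, and set $c=\|g_1\|_q\max\{\sqrt\ell,\,N^{1/q}/(1-\lambda)\}$. These choices depend only on $p$. We show by induction on $m$ that $\|\Gamma\|_q\le c\sqrt m$.

For $m<\ell$, the triangle inequality gives $\|\Gamma\|_q\le m\|g_1\|_q\le c\sqrt m$. For $m\ge\ell$, we may replace each $x_i$ by $u_i$ and restrict to unit vectors $\eta$ without changing $\Gamma$. If $|\eta-v_j|\le\sqrt\gamma$, then $\eta^\top u_i$ and $v_j^\top u_i$ have the same sign for all $i\in\mathcal I(v_j)$. Therefore
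\[
\Gamma\le\max_{j\le N}\Big(\Big|\sum_{i\in\mathcal I(v_j)}g_iI\{v_j^\top u_i>0\}\Big|+\Gamma_j\Big),
\]
where $\Gamma_j$ is defined like $\Gamma$ from the at most $(1-\gamma)m$ points outside $\mathcal I(v_j)$. The displayed sum is a centered normal variable with variance at most $m$. Using $\|\max_j|\zeta_j|\|_q\le N^{1/q}\max_j\|\zeta_j\|_q$ and the induction hypothesis, we obtain
\[
\|\Gamma\|_q\le N^{1/q}\|g_1\|_q\sqrt m+\lambda c\sqrt m\le c\sqrt m.
\]

\medskip
{\bf PART 3.} Now let $x_1,\dots,x_m\in\mathbb R^p$ be arbitrary, with repetitions allowed. Each of the finitely many sets $\{i:\eta^\top x_i>0\}$ equals $\{i:\eta^\top x_i-\epsilon>0\}$ for a small $\epsilon>0$ that makes every $\eta^\top x_i-\epsilon$ nonzero. All these sets are thus still cut out by halfspaces after a small perturbation of the points $(x_i,1)\in\mathbb R^\ell$ into general position. Hence $E\max_\eta|\sum_ig_id_\eta(x_i)|\le c\sqrt m$.

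If each $w_i$ is the square root of a positive integer, repeating $x_i$ exactly $w_i^2$ times gives
\begin{equation}\label{eq:gauss}
E\max_\eta\Big|\sum_ig_iw_id_\eta(x_i)\Big|\le c\Big(\sum_iw_i^2\Big)^{1/2}.
\end{equation}
By homogeneity, continuity and the symmetry of $g_i$, this holds for all real $w_i$.

We finish with the usual symmetrization. Let $f_\eta=fd_\eta$, let $(O_i')$ be an independent copy of the sample, and take $(g_i)$ independent of both. The sign $\epsilon_i$ of $g_i$ is independent of $|g_i|$. Jensen's inequality, applied first to $(O_i')$ and then to $(|g_i|)$, gives
\begin{align*}
nE\sup_\eta|(P_n-P)f_\eta|
&\le E\sup_\eta\Big|\sum_i\epsilon_i\{f_\eta(O_i)-f_\eta(O_i')\}\Big|\\
&\le2E\sup_\eta\Big|\sum_i\epsilon_if_\eta(O_i)\Big|
\le\frac2{E|g_1|}E\sup_\eta\Big|\sum_ig_if_\eta(O_i)\Big|.
\end{align*}
By \eqref{eq:gauss} with $w_i=f(O_i)$, the last expectation is at most $c\sqrt n\|f\|_2$.
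\end{proof}

\section{A rate lemma}

Let $J_s=I\{|X^\top\eta^*|\le Bs\}$. If $d_\eta(X)\ne d^*(X)$, then $|X^\top\eta^*|\le|X^\top(\eta-\eta^*)|$. By Condition~\ref{c:pol}(i) and (iv), therefore,
\begin{equation}\label{eq:slab}
d_\eta-d^*=(d_\eta-d^*)J_s\quad\text{if }|\eta-\eta^*|\le s,\qquad\qquad PJ_s\le\|J_s\|_2\le(c_2Bs)^{1/2}.
\end{equation}
All three conclusions of the main theorems are governed by one quantity,
\[
G=\{M(\eta^*)-M(\hat\eta)\}+\{\hat M(\hat\eta)-\hat M(\eta^*)\},
\]
in which both terms in braces are nonnegative.

\begin{lemma}\label{lem:rate}
Let $M(\eta)=P(fd_\eta)$ for a bounded function $f$, and assume Conditions~\ref{c:pol}{\rm(i)}, \ref{c:pol}{\rm(iv)} and $1'$. Suppose that, with probability tending to one, for all $\eta\in\mathbb H$ and with $s=|\eta-\eta^*|$,
\begin{equation}\label{eq:hyp}
\big|\hat M(\eta)-\hat M(\eta^*)-P_n\{f(d_\eta-d^*)\}\big|\le\Lambda_n\,n^{-1/2}(P_nJ_s+s^{1/2})+\rho_n,
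\end{equation}
where $\Lambda_n$ and $\rho_n$ are nonnegative random variables and $\Lambda_n=O_p(1)$. Then, for some $\kappa>0$ and with probability tending to one,
\[
\kappa|\hat\eta-\eta^*|^2\le G\le O_p(n^{-2/3})+2\rho_n.
\]
The same holds when $f$, $M$ and $\eta^*$ depend nonrandomly on $n$, provided that $f$ is uniformly bounded, $c_2$ is fixed, and \eqref{eq:growth} holds on all of $\mathbb H$ with a fixed $\kappa$.
\end{lemma}

\begin{proof}
As $\mathbb H$ is bounded and the maximum is well separated, \eqref{eq:growth} holds on all of $\mathbb H$ after decreasing $\kappa$. With $\hat s=|\hat\eta-\eta^*|$, this gives $\kappa\hat s^2\le G$. Consider the nondecreasing function
\[
S(s)=\sup_{|\eta-\eta^*|\le s}|(P_n-P)\{f(d_\eta-d^*)\}|+n^{-1/2}(P_nJ_s+s^{1/2}).
\]
By \eqref{eq:slab} and Lemma~\ref{lem:max} applied to $fJ_s$, we have $ES(s)\le C(s/n)^{1/2}$ for all $s>0$.

In place of the shell decomposition of \citet{kim1990}, put $r=n^{-1/3}$ and $U=\int_r^\infty S(y)y^{-2}\,dy$. Then $EU\le2C(nr)^{-1/2}=2Cr$. Restricting the integral to $y\ge r+s$ shows that $S(s)\le(r+s)U$ for every $s\ge0$. Let $Q=(1+\Lambda_n)U=O_p(r)$. By \eqref{eq:hyp},
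\[
G\le(1+\Lambda_n)S(\hat s)+\rho_n\le Qr+Q\hat s+\rho_n\le Qr+\frac{Q^2}{2\kappa}+\frac G2+\rho_n,
\]
where the last step uses $Q\hat s\le Q^2/(2\kappa)+\kappa\hat s^2/2$. Hence $G\le2Qr+Q^2/\kappa+2\rho_n$. The constant $C$ depends only on $p$, $B$, $c_2$ and the bound on $f$, which gives the last assertion.
\end{proof}

\begin{remark}\label{rem:flat}
If $\rho_n=o_p(n^{-1/2})$, separation alone gives $G=o_p(n^{-1/2})$. Indeed, $G\le(1+\Lambda_n)S(\operatorname{diam}\mathbb H)+\rho_n=o_p(1)$, so $\hat s=o_p(1)$. Choose constants $s_n\to0$ with $Pr(\hat s>s_n)\to0$. Then $G\le(1+\Lambda_n)S(s_n)+\rho_n=o_p(n^{-1/2})$ with probability tending to one. That curvature is unnecessary for this regret rate is known from \citet{luedtke2017}.
\end{remark}

\section{Proof of Theorem~\ref{thm:par}}

Take $f=\Delta_{\vartheta^*}$, so that $M(\eta)=P(fd_\eta)$ by Theorem~\ref{thm:mr}. The bounded gradient and Condition~\ref{c:par} give $\Lambda_n:=\sqrt n\sup_o|\Delta_{\hat\vartheta}(o)-f(o)|=O_p(1)$. By \eqref{eq:slab}, the left side of \eqref{eq:hyp} is at most $\Lambda_nn^{-1/2}P_nJ_s$. Lemma~\ref{lem:rate} with $\rho_n=0$ yields (i), (ii) and $\hat M(\hat\eta)-\hat M(\eta^*)=O_p(n^{-2/3})$.

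It remains to expand $\hat M$ at the single point $\eta^*$. Let $\omega_n=\sup_{|\vartheta-\vartheta^*|\le n^{-1/4}}|\dot\Delta_\vartheta-\dot\Delta_{\vartheta^*}|$, so that $P\omega_n\to0$ by bounded convergence. With probability tending to one, the mean value theorem gives
\[
\big|\hat M(\eta^*)-P_n(fd^*)-\{P_n(\dot\Delta_{\vartheta^*}d^*)\}^\top(\hat\vartheta-\vartheta^*)\big|\le|\hat\vartheta-\vartheta^*|\,P_n\omega_n=o_p(n^{-1/2}).
\]
By the law of large numbers and Condition~$2'$,
\[
\hat M(\hat\eta)-M(\eta^*)=(P_n-P)(fd^*+H^\top\phi)+o_p(n^{-1/2}),
\]
and the central limit theorem gives (iii). \qed

\section{Proof of Theorem~\ref{thm:np}}

{\bf PART 1.} Hold the training data for fold $k$ fixed, on the event that the bounds of Condition~$3'$ hold in that fold. Let $b_k=E[\hat\Delta_k\mid X]-\tau$. We claim that
\begin{equation}\label{eq:err}
|\hat\Delta_k-\Delta|\le Ce_k,\qquad|b_k|\le Ce_k^2.
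\end{equation}
The score is affine in the values of $\hat\mu_Y$ with bounded coefficients, so replacing $\hat\mu_Y$ by $\mu_Y$ changes it by at most $Ce_k$. It is then a polynomial, with bounded coefficients, in the bounded quantities $\hat\mu_A$, $1/\hat\pi$ and $1/\hat\delta_A$, each within $Ce_k$ of its true value. This proves the first bound. Next, $\tau=\delta_Y/\delta_A$ is bounded, and
\[
\hat\tau-\tau=\frac{\hat\delta_Y-\delta_Y-\tau(\hat\delta_A-\delta_A)}{\hat\delta_A},\qquad
R=\mu_Y-\hat\mu_Y-\tau(\mu_A-\hat\mu_A)-(\hat\tau-\tau)(\mu_A-\hat\mu_A).
\]
Both are at most $Ce_k$ in absolute value, so \eqref{eq:bias} gives the second bound.

\medskip
{\bf PART 2.} Take $f=\Delta$, which is bounded and has mean $\tau$ given $X$. Uniformly in $\eta$,
\begin{equation}\label{eq:cf}
\hat M(\eta)-P_n(\Delta d_\eta)=\frac1K\sum_k\Big[(P_{n,k}-P)\{(\hat\Delta_k-\Delta)d_\eta\}+P(b_kd_\eta)\Big]+O(n^{-1}),
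\end{equation}
where $O(n^{-1})$ accounts for unequal fold sizes. Apply Lemma~\ref{lem:max} and Markov's inequality conditionally on the training data. By \eqref{eq:err}, the first term in brackets is $O_p(n^{-1/2}\varepsilon_{n,2})=o_p(n^{-3/4})$, uniformly in $\eta$. The second is at most $C\varepsilon_{n,2}^2$ in absolute value.

Thus \eqref{eq:hyp} holds with $\Lambda_n=0$ and $\rho_n=C\varepsilon_{n,2}^2+o_p(n^{-3/4})$, and Lemma~\ref{lem:rate} gives $G=O_p(n^{-2/3}+\varepsilon_{n,2}^2)=o_p(n^{-1/2})$. This proves (ii) and the first claim of (i). Together with \eqref{eq:cf} at $\eta^*$, it also gives
\[
\hat M(\hat\eta)-M(\eta^*)=(P_n-P)(\Delta d^*)+o_p(n^{-1/2}),
\]
and (iii) follows from the central limit theorem.

Finally, \eqref{eq:slab} and the Cauchy--Schwarz inequality give $|P\{b_k(d_\eta-d^*)\}|\le\|b_k\|_2\|J_s\|_2\le C\varepsilon_{n,4}^2s^{1/2}$. If $\varepsilon_{n,4}=O_p(n^{-1/4})$, then \eqref{eq:hyp} also holds with $\Lambda_n=C\sqrt n\,\varepsilon_{n,4}^2=O_p(1)$ and $\rho_n=o_p(n^{-3/4})$. Lemma~\ref{lem:rate} now gives the second claim of (i). \qed

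\section{Proof of Theorem~\ref{thm:ce}}

{\bf PART 1.} Let $X=(1,V)^\top$, where $V$ is uniform on $[-1,1]$, and let $T$ and $Z$ be fair coins, with $V,T,Z$ independent. Set $A_t(z)=tz$ and $Y_t(a)=aV$. Assumptions~\ref{a:cons}--\ref{a:cov} hold, with $\pi=1/4$, $\mu_A=tz$, $\mu_Y=tzv$, $\delta_A=1$ and $\tau=v$.

Let $\mathbb H=\{(-u,1)^\top:|u|\le1/2\}$, so that the policies are $I\{V>u\}$. Near $\eta^*=(0,1)^\top$ and on $\mathbb H$ we have $M(\eta)=\{1-(\eta_1/\eta_2)^2\}/4$. Conditions~\ref{c:pol} and $1'$ hold with $c_2=1$ and $\kappa=1/4$.

\medskip
{\bf PART 2.} Write $h=h_n$, and take $n$ so large that $h\le1/4$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $[-1,1]$ and zero outside $[-2,2]$, and put $w(v)=\sqrt h\,\chi(v/h)$. In every fold, use
\[
\hat\mu_A=\mu_A,\qquad\hat\mu_Y(t,z,x)=tz\{v-w(v)\},\qquad\hat\pi(1,1,x)=\frac1{4\{1-w(v)\}},
\]
with the remaining probability divided equally among the other three cells. These estimates are nonrandom, which Condition~\ref{c:np} permits. Since $\hat\delta_A=1$ and $\hat\pi\ge1/6$, Condition~$3'$ holds. Also $e_k\le Cw$, so $\varepsilon_{n,2}=O(h)$ and $\varepsilon_{n,4}=O(h^{3/4})$. In particular, Condition~\ref{c:np} holds.

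\medskip
{\bf PART 3.} By \eqref{eq:score}, the estimated score in every fold is the uniformly bounded function
\[
f_n=V-w(V)+4TZ\,w(V)\{1-w(V)\},\qquad\text{with}\quad E[f_n\mid X]=V-w(V)^2.
\]
The function $\psi(v)=v-w(v)^2$ equals $v-h$ on $[-h,h]$, is at least $v-h$ for $v>h$, and is at most $v\le(v-h)/2$ for $v<-h$. Hence $\psi(v)/(v-h)\ge1/2$ for all $v\ne h$, and $M_n(u)=E[f_nI\{V>u\}]$ satisfies
\[
M_n(h)-M_n(u)=\frac12\int_h^u\psi(v)\,dv\ge\frac{(u-h)^2}8.
\]
Moreover, $Pr(|V-h|\le s)\le s$. Apply Lemma~\ref{lem:rate} to $f_n$, $M_n$ and its maximizer $(-h,1)^\top$, with $\Lambda_n=0$ and $\rho_n=O(n^{-1})$. The estimated threshold satisfies $\hat u=h_n+O_p(n^{-1/3})$. Since $n^{1/3}h_n\to\infty$, we conclude that $|\hat\eta-\eta^*|/h_n=|\hat u|/h_n\to1$ in probability. \qed

\end{document}
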